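# Empirical Error Correction for Graph Sparsification

Claude

*Autonomous unpublished manuscript*

## Abstract

When a graph on $n$ vertices is sparsified by sampling $N$ edges, the error is treated as unobservable, and existing methods estimate only its distribution. We ask whether the realized error can be computed from the samples, with no further access to the graph. For effective-resistance sampling, it largely can. Once $N\gtrsim n\log^2 n$, the samples determine any given cut value up to relative error $O(n/N)$, which is the square of the sparsifier's own worst-case error. They determine the whole Laplacian up to spectral error $O(\min\{\sqrt{n/N},\,n^{3/2}/N\})$, whereas the sparsifier has error of order $\sqrt{n\log (n)/N}$ on every graph. Both rates are minimax optimal, with no logarithmic slack, and are attained in polynomial time. Under edge-weight sampling, no estimator attains them.

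## 1 INTRODUCTION

Sampling edges according to their effective resistances is a standard way to replace a dense graph with a sparse one (Spielman and Srivastava, 2011). Often the original graph is too expensive to revisit, and the user must work with the sample alone. For this situation, Wang and Lopes (2025) developed bootstrap methods that give quantiles of the sparsification error, as well as confidence intervals centered at the cut values of the sparsifier.

These methods describe how large the error tends to be. They do not say which cuts were overestimated in the run at hand, or by how much. It may seem that nothing could, since the sparsifier is a sample mean, and knowing its error would allow the user to subtract it. However, the weight attached to a sampled edge was computed from the entire graph, and so it carries information about edges that were never drawn. This raises the question: *how much of its own error does a sparsifier reveal?*

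Our contributions are as follows. **(1)** We construct an estimator that uses only the samples and converges at rate $1/N$, rather than $1/\sqrt N$, uniformly over weighted graphs. **(2)** We prove matching lower bounds, which give the minimax rates in Table 1. **(3)** We show that the gain is due to the resistances, and disappears under edge-weight sampling.

**Table 1.** Order of the worst-case relative error under effective-resistance sampling, for $N\gtrsim n\log^2n$.

| Target | Sparsifier | Best estimator from the same samples |
|---|---|---|
| one given cut | $\sqrt{n/N}$ | $n/N$ |
| $n$ given cuts | $\sqrt{n\log(n)/N}$ | $n\log(n)/N$ |
| all cuts, or all quadratic forms | $\sqrt{n\log(n)/N}$ | $\min\{\sqrt{n/N},\ n^{3/2}/N\}$ |

**Preliminaries.** Let $G=(V,E,w)$ be a connected graph on $V=\{1,\dots,n\}$ with positive weights, and put $r=n-1$. For $e=\{i,j\}$, define the symmetric matrix $\Delta_e$ by $x^\top\Delta_ex=(x_i-x_j)^2$. The Laplacian is $L=\sum_e w(e)\Delta_e$, and the effective resistance of $e$ is $R(e)=\operatorname{tr}(L^+\Delta_e)$. Given probabilities $p(e)$, let $Q_1,\dots,Q_N$ be i.i.d. matrices equal to $(w(e)/p(e))\Delta_e$ with probability $p(e)$. The sparsified Laplacian is $\hat L=\frac1N\sum_iQ_i$.

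Edge-weight (EW) sampling takes $p(e)\propto w(e)$. Effective-resistance (ER) sampling takes $p(e)=w(e)R(e)/r$. In the latter case each sample has the form $r\Delta_e/R(e)$, and so

$$\operatorname{tr}(L^+Q_i)=r\qquad\text{for every } i. \tag{1}$$

**Problem setting.** As in Wang and Lopes (2025), the graph is a fixed unknown parameter. An *estimator* is a possibly randomized function of $Q_1,\dots,Q_N$. In particular, it is not given $w(e)$ and $p(e)$ separately. Estimating the realized error $\hat L-L$ is equivalent to estimating $L$.

**Error functionals.** Write $C(x)=x^\top Lx$ and $\hat C(x)=x^\top\hat Lx$, which are cut values when $x\in\{0,1\}^n$. For $\mathcal C\subset\mathbb R^n$, define

$$\psi_{\mathcal C}(A,L)=\sup_{x\in\mathcal C}\frac{|x^\top Ax-x^\top Lx|}{x^\top Lx},$$

with constant vectors omitted. The choice $\mathcal C=\mathbb R^n$ gives the spectral error, denoted $\psi(A,L)$.

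**Related work and novelty.** When $G$ is available, sparsifiers with $O(n/\epsilon^2)$ edges can be constructed (Batson et al., 2012). So can sketches of size roughly $n/\epsilon$ that answer each fixed query to relative accuracy $\epsilon$ (Andoni et al., 2016; Jambulapati and Sidford, 2018; Chu et al., 2018). These constructions use $G$ to decide what to store, and they do not apply to a sample that has already been drawn. For such a sample, the best previous guarantees we know of are those of $\hat L$ itself. Theorem 1 shows that an unprocessed ER sample of size $O(n/\epsilon+n\log^2n)$ is already a sketch of the second kind, provided that it is decoded differently. Learning graphs from resistances has been studied by Hoskins et al. (2018) and Bennett et al. (2025). Our results also cover the regime $N\ll|E|$, in which almost no edge is observed.

Several ingredients are borrowed. Regression adjustment is classical in survey sampling (Deville and Särndal, 1992), and it can beat the $1/\sqrt N$ rate when many control variates have known means (Portier and Segers, 2019). The obstacle here is that the relevant means are unknown, because (1) is linear in $L^+$ rather than in $L$. We overcome this with a randomized Neumann series, a device also used by Agarwal et al. (2017). The telescoping identity in Lemma B.1 is familiar from online ridge regression (Azoury and Warmuth, 2001). Damping the top covariance directions of a random matrix in order to apply the theory of Bandeira et al. (2023) is an idea of Bansal et al. (2023). We use the sharper inequalities of Bandeira et al. (2026) and Tropp (2026).

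**Notation and terminology.** Matrices that annihilate constant vectors are regarded as $r\times r$ matrices on the orthogonal complement, where $L$ is invertible. We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and $\operatorname{sym}(A)=(A+A^\top)/2$. The operator norm is $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The *singleton cuts* are the standard basis vectors, whose values are the weighted degrees.

## 2 METHODS

### 2.1 From resistances to linear measurements

Suppose that a rough *pilot* estimate $B$ of $L$ is available. Put $\Sigma=B^{-1/2}LB^{-1/2}$ and $\Theta=I-\Sigma$. A rescaled sample $Z=B^{-1/2}QB^{-1/2}$ has mean $\Sigma$, and (1) becomes $\langle Z,\Sigma^{-1}\rangle=r$. Hence, for any known matrix $\hat M$, the number $\langle Z,\hat M-\Sigma^{-1}\rangle$ is observable.

Now consider the expansion $\Sigma^{-1}=I+\Theta+\Theta^2+\cdots$. We form $\hat M$ by estimating the linear term with a sample mean, and the higher terms with products of independent sample means. Then $\hat M-\Sigma^{-1}$ equals the negative of the first sample mean's error, plus a second-order term that is almost exactly centered. Each fresh sample measures this error in one direction, and ridge regression combines the measurements.

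---

**Algorithm 1** (One correction pass)

**Input:** A pilot $B\succ0$, a number $\gamma\ge1$, integers $m\ge\ell\ge2$, and $6m$ samples.

- Replace each sample $Q$ by $Z=B^{-1/2}QB^{-1/2}$.
- Form disjoint batches $0,1,2$ of size $m$, and batches $3,\dots,\ell+2$ of size $\lfloor m/\ell\rfloor$. Let $\hat\Sigma_j$ be the mean of batch $j$, and put $\hat\Theta_j=I-\hat\Sigma_j$.
- Compute $\hat M=I+\hat\Theta_0+\operatorname{sym}\big(\sum_{k=2}^{\ell+2}\hat\Theta_1\cdots\hat\Theta_k\big)$.
- For $2m$ unused samples $Z_1,\dots,Z_{2m}$, put $P_i=Z_i/r$ and $y_i=\langle P_i,\hat M\rangle-1$.
- For $t=m,\dots,2m-1$, let $U_t$ minimize $\sum_{i\le t}(y_i-\langle P_i,U\rangle)^2+\gamma\|U\|_F^2$.

**Output:** $B^{1/2}\tilde\Sigma B^{1/2}$, where $\tilde\Sigma=\hat\Sigma_0+\frac1m\sum_{t=m}^{2m-1}U_t$.

---

### 2.2 Two passes

An ordinary sample mean is not accurate enough as a pilot for our analysis to give the optimal rates. We therefore run one pass with strong regularization, and use its output as the pilot for a second pass.

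---

**Algorithm 2** (Corrected Laplacians)

**Input:** A number $\alpha\in(0,1/2]$, and the matrices $Q_1,\dots,Q_N$.

- Put $m=\lfloor N/13\rfloor$ and $\ell=\lceil\log(n/\alpha)\rceil$. Let $\tilde L_0$ be the mean of the first $m$ samples.
- Apply Algorithm 1 to the next $6m$ samples with $B=\tilde L_0$ and $\gamma=\ell$, obtaining $\tilde L_1$.
- Apply Algorithm 1 to the next $6m$ samples with $B=\tilde L_1$ and $\gamma=1$, obtaining $\tilde L_2$.

**Output:** $\tilde L_1$, $\tilde L_2$, and $\tilde C(x)=x^\top\tilde L_2x$. (If a pilot is not positive definite, use $\hat L$ for both matrices.)

---

**Remarks.** Both outputs are linear combinations of the sampled matrices, possibly with negative coefficients. The ridge fits in a pass can all be obtained from one Cholesky factorization of a regularized Gram matrix. The total cost is $O(N^3+\ell n^3)$ arithmetic operations.

## 3 THEORETICAL RESULTS

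**Setting for theoretical results.** The symbols $K_0,K,c$ denote positive universal constants. In Theorems 1 and 2, the graph is any connected weighted graph with $n\ge3$, the samples come from ER sampling, and $N\ge K_0n\ell^2$. The proofs are given in the appendices.

**Cut queries.** Our main result shows that the realized error $\hat C(x)-C(x)$ is given by the observable quantity $\hat C(x)-\tilde C(x)$, up to $O(n/N)\,C(x)$.

**Theorem 1.** *There is an event $\mathcal E$ with $\mathbf P(\mathcal E)\ge1-\alpha/2$ such that, for every fixed $x\in\mathbb R^n$ and $s\ge1$,*

$$\mathbf P\Big(\mathcal E\cap\Big\{|\tilde C(x)-C(x)|>Ks\,\frac nN\,C(x)\Big\}\Big)\le e^{-s},$$

*and*

$$\mathbf E\big[(\tilde C(x)-C(x))^2\,1_{\mathcal E}\big]\le K\min\Big\{\frac{n^2}{N^2}C(x)^2,\ \operatorname{var}(\hat C(x))+\frac{C(x)^2}{N}\Big\}.$$

**Remarks.** For a finite query set $\mathcal C$, put $\epsilon=Kn\log(2|\mathcal C|/\alpha)/N$. If $\epsilon<1$, the intervals $[\tilde C(x)/(1+\epsilon),\,\tilde C(x)/(1-\epsilon)]$ have simultaneous coverage at least $1-\alpha$. No condition is placed on the cuts. The second inequality shows that the correction does little harm on queries for which $\hat C(x)$ is already very accurate.

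**Spectral error.** The next result treats all queries at once.

**Theorem 2.** *On the event $\mathcal E$,*

$$\psi(\tilde L_1,L)\le K\sqrt{\frac nN}\qquad\text{and}\qquad\psi(\tilde L_2,L)\le K(\sqrt n+\ell)\,\frac nN .$$

**Remarks.** For fixed $\alpha$, using $\tilde L_1$ when $N\le n^2$ and $\tilde L_2$ otherwise gives the last entry of Table 1. The proofs use only (1), unbiasedness, and the fact that the samples are positive semidefinite with rank one. Hence, both theorems also hold for exact leverage-score sampling of the rows of a matrix.

**Optimality.** Neither rate can be improved.

**Theorem 3.** *Let $n\ge3$ and $N\ge n\log n$. Under ER sampling, the following hold for every estimator $\check C(\cdot)$ of the cut values.*

*(a) Let $1\le k\le r/2$, and let $\mathcal C$ consist of the indicators of $k$ disjoint pairs in $\{1,\dots,r\}$. For some graph, with probability at least $1/3$,*

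$$\max_{x\in\mathcal C}\Big|\frac{\check C(x)}{C(x)}-1\Big|\ge c\,\frac{n\log(2k)}{N}.$$

*(b) For some graph, with probability at least $1/3$, the same maximum over all nontrivial cuts is at least $c\min\{\sqrt{n/N},\,n^{3/2}/N\}$.*

**Remarks.** Part (a) matches Theorem 1 for query sets of any size up to a fixed power of $n$. With $k=\lfloor r/2\rfloor$, it also shows that the spectral rate $\sqrt{n/N}$ is unattainable when $n\log n\le N=o(n\log^2n)$. Thus, the sample size condition in Theorem 2 has the right order.

**The role of the resistances.** The last theorem gives limitations that apply to every graph.

**Theorem 4.** *Let $G$ be any connected graph with $n\ge16$, let $N\ge n\log n$, and put $a=\sqrt{n\log(n)/(8N)}$.*

*(a) Under ER sampling, $\hat L$ has relative error at least $a/2$ on some singleton cut, with probability at least $1-128/\log n-n^{-1/4}$.*

*(b) Under EW sampling, for every estimator there is a graph, with weights within a factor $1\pm a$ of those of $G$, on which the estimator has relative error at least $a/4$ on some singleton cut with probability at least $(1-n^{-1/4})/2$.*

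For the $n$ degrees, the error in Theorem 1 is therefore of the order of the square of the sparsifier's error, on every graph. Another consequence is an estimate of the realized error whose computation involves no unspecified constant.

**Corollary 1.** *In the setting of Theorem 2, let $n\to\infty$ with $\alpha=1/n$. If $\mathcal C\subset\mathbb R^n$ contains the singleton cuts, then*

$$\frac{\psi_{\mathcal C}(\hat L,\tilde L_1)}{\psi_{\mathcal C}(\hat L,L)}=1+O_{\mathbf P}\big((\log n)^{-1/2}\big).$$

## 4 CONCLUSION

An ER sample contains much more information about a graph than its mean does, and Theorems 1–3 determine how much, up to constants. Our results are theoretical: we have not optimized the constants or the running time, and we report no experiments. They also use exact resistances. Appendix D shows that arbitrary relative errors of order $\sqrt{n\log(n)/N}$ in the sampling probabilities destroy the gain. We leave open whether it survives the more structured errors produced by random projections.

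# Supplementary material

Appendix A fixes notation. Appendix B proves Theorems 1 and 2, Appendix C proves Theorem 3, and Appendix D proves Theorem 4 and Corollary 1. Appendix E collects background results.

## A Notation and conventions in proofs

We write $\lesssim$ for an inequality up to a constant factor. Put $d=m/r$, so that $d\asymp N/n$ and $d\ge K_0\ell^2/26$. An event is *likely* if its probability, under the conditioning in force, is at least $1-e^{-10\ell}$. Note that $r\le e^\ell$.

Let $\mathbb S$ be the Euclidean space of symmetric $r\times r$ matrices, with identity operator $\mathcal I$. For $A\in\mathbb S$, let $A\otimes A$ be the operator $X\mapsto\langle A,X\rangle A$. For $\mathcal K=\sum_iA_i\otimes A_i$, put $\operatorname{sq}(\mathcal K)=\sum_iA_i^2$. If $u_1,\dots,u_r$ is an orthonormal basis, then

$$x^\top\operatorname{sq}(\mathcal K)x=\sum_{k}\big\langle\operatorname{sym}(u_kx^\top),\,\mathcal K\operatorname{sym}(u_kx^\top)\big\rangle .$$

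Hence $\operatorname{sq}$ is well defined, linear, and monotone, and $\operatorname{sq}(\mathcal I)\preceq rI$. A centered random $S\in\mathbb S$ satisfies $\mathbf ES^2=\operatorname{sq}(\operatorname{cov}S)$.

When analyzing a pass, we condition on its pilot and assume

$$\psi(B,L)\le\rho/4,\qquad\text{where }\rho=\kappa\sqrt{\ell/d}. \tag{2}$$

Here $\kappa\ge30$ is a constant, on which implied constants may depend. Only two universal values of $\kappa$ will be used. We take $K_0$ large enough that $\rho\le1/8$ and $\ell\rho^2\le1$ for both.

Condition (2) gives $\|\Theta\|\le2\psi(B,L)\le\rho/2$. Each rescaled sample has the form $Z=zz^\top$ with $z^\top\Sigma^{-1}z=r$. So, for every square matrix $Y$,

$$\|Z\|_F=\|z\|^2\le\sqrt2\,r,\qquad\mathbf EZ^2\preceq2rI,\qquad\mathbf E(z^\top Yz)^2\le\mathbf E\big(\|z\|^2\|Yz\|^2\big)\le2r\|Y\|_F^2. \tag{3}$$

## B Proofs of Theorems 1 and 2

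Define the following operators on $\mathbb S$:

$$\mathcal A_t=\sum_{i\le t}P_i\otimes P_i,\qquad\Gamma_t=\gamma(\gamma\mathcal I+\mathcal A_t)^{-1},\qquad\Gamma=\frac1m\sum_{t=m}^{2m-1}\Gamma_t,\qquad\Xi=\mathcal I-\Gamma .$$

Also define

$$W=\hat\Sigma_0-\Sigma,\qquad D=\operatorname{sym}\Big(\sum_{k=2}^{\ell+2}\hat\Theta_1\cdots\hat\Theta_k\Big)-\sum_{k\ge2}\Theta^k,$$

so that $\hat M-\Sigma^{-1}=D-W$. By (1), we have $y_i=\langle P_i,D-W\rangle$, and hence $U_t=(\mathcal I-\Gamma_t)(D-W)$. This gives the basic decomposition

$$\tilde\Sigma-\Sigma=\Gamma W+\Xi D. \tag{4}$$

The objects $W$, $D$, and $P=(P_1,\dots,P_{2m})$ are independent. Both $\Gamma$ and $\Xi$ are contractions on $\mathbb S$. In particular, given $P$, the matrix $\Gamma W$ is a sum of independent centered terms of Frobenius norm $\lesssim1/d$.

The theorems reduce to Lemmas B.3 and B.4 below. Indeed, Lemma E.1 shows that $\tilde L_0$ is likely to satisfy (2) with $\kappa=30$. The spectral error of the output of a pass is at most $2\|\tilde\Sigma-\Sigma\|$. So, Lemma B.3 gives $\psi(\tilde L_1,L)\le K_1/\sqrt d$ for a universal $K_1$. Lemma B.4 then applies to the second pass with $\kappa=\max\{30,4K_1\}$, and its part (c) completes Theorem 2.

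Let $\mathcal E$ be the intersection of the likely events used in these steps. There are at most $4\ell+20$ of them, and none depends on $x$. Thus $\mathbf P(\mathcal E^c)\le(4\ell+20)e^{-10\ell}\le e^{-\ell}\le\alpha/2$.

For Theorem 1, take $X=B^{1/2}xx^\top B^{1/2}$ in the second pass. Then

$$\langle X,\tilde\Sigma-\Sigma\rangle=\tilde C(x)-C(x),\qquad\|X\|_F=x^\top Bx\le2C(x),\qquad\mathbf E\langle X,Z\rangle^2=N\operatorname{var}(\hat C(x))+C(x)^2 .$$

The two claims follow from Lemma B.4(a), applied at level $3s$, and Lemma B.4(b). ∎

### B.1 Variance bounds

Put $\mathcal A=m\,\mathbf E(P_1\otimes P_1)$, $\ \mathcal V=\frac1m\sum_{t=m}^{2m-1}\Gamma_t\mathcal A\Gamma_t$, and $\bar\Xi=\mathcal I-\Gamma_{2m}$.

**Lemma B.1.**

*(a) We have $\operatorname{cov}(\Gamma W\mid P)\preceq\mathcal V/d^2$, as well as $\Xi^2\preceq\bar\Xi\preceq\mathcal I$ and $\bar\Xi\preceq\mathcal A_{2m}/\gamma$.*

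*(b) We have $\mathbf E\mathcal V\preceq3\gamma\,\mathbf E\bar\Xi$. If $\|X\|_F=1$ and $s>0$, then $\mathbf P(\langle X,\mathcal VX\rangle>6\gamma+4s)\le e^{-s}$.*

*(c) Each of the following events is likely:*

$$\|\mathcal V\|\lesssim\gamma+\ell,\qquad\|\operatorname{sq}\mathcal V\|\lesssim\gamma r+\ell,\qquad\mathcal A\preceq2\mathcal A_m+48\ell\,\mathcal I,\qquad\|\operatorname{sq}\mathcal A_{2m}\|\lesssim d .$$

*Proof.* (a) We have $\operatorname{cov}(W)\preceq\frac1m\mathbf E(Z\otimes Z)=\mathcal A/d^2$. Convexity of $Y\mapsto\langle Y,\mathcal AY\rangle$ gives $\Gamma\mathcal A\Gamma\preceq\mathcal V$. The other claims hold because $\Gamma_t$ decreases with $t$, and $\bar\Xi=\mathcal A_{2m}(\gamma\mathcal I+\mathcal A_{2m})^{-1}$.

(b) Put $Y_t=\Gamma_{t-1}P_t$, so that $\|Y_t\|_F^2\le2$. The Sherman–Morrison formula gives

$$\Gamma_{t-1}-\Gamma_t=\frac{Y_t\otimes Y_t}{\gamma+\langle P_t,\Gamma_{t-1}P_t\rangle}.$$

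The denominator is at most $3\gamma$, and so telescoping yields

$$\sum_{t=m+1}^{2m}Y_t\otimes Y_t\preceq3\gamma\,\bar\Xi\preceq3\gamma\,\mathcal I. \tag{5}$$

On the other hand, $\mathcal V=\sum_{t=m+1}^{2m}\mathbf E(Y_t\otimes Y_t\mid P_1,\dots,P_{t-1})$. Taking expectations in (5) proves the first claim. The second follows from (5) and Lemma E.2, applied to the scalars $\langle X,Y_t\rangle^2$ with $\beta=2$.

(c) Apply Lemma E.2 with $\beta=2$ and $s=12\ell$ to the three sequences $Y_t\otimes Y_t$, $\ Y_t^2$, and $(P_t\otimes P_t)_{t\le m}$. Their dimensions are at most $e^{2\ell}$, and (5) implies $\sum_tY_t^2\preceq3\gamma rI$. This gives the first three events. Finally, $\operatorname{sq}\mathcal A_{2m}=\sum_iP_i^2\preceq\sqrt2\sum_iP_i$, and Lemma E.1 shows that $\sum_iP_i\preceq4d\,\Sigma$ is likely. ∎

The bound (5) does not grow with $m$, and this is the source of the $1/N$ rate.

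To handle $D$, define $b_1(X)=\|\Theta X\|_F$, and $b_j(X)=\|\hat\Theta_1X\|_F\,1\{\|\hat\Theta_1\|\le\rho\}$ for $j\ge2$. Note that $b_j(X)\le\rho\|X\|_F$ for all $j$.

**Lemma B.2.** *On an intersection $\mathcal B$ of $\ell+2$ likely events, we have $D=\sum_{j=0}^{\ell+2}D_j$, where $D_0$ is deterministic and $\|D_0\|_F\lesssim1/d$. For $j\ge1$, the matrix $D_j$ depends only on batches $1,\dots,j$. Given batches $1,\dots,j-1$, it is a sum of independent centered elements of $\mathbb S$ with Frobenius norm $\lesssim4^{-j}/d$, and under this conditioning,*

$$\operatorname{var}\langle X,D_j\rangle\lesssim16^{-j}\,b_j(X)^2/d\quad\text{for all }X\in\mathbb S,\qquad\mathbf E\|D_j\|_F^2\lesssim16^{-j}\,b_j(I)^2/d .$$

*Proof.* Let $\mathcal B_j=\{\|\hat\Theta_j\|\le\rho\}$ for $j=1,2$, and $\mathcal B_j=\{\|\hat\Theta_j\|\le1/4\}$ for $j\ge3$. These events are likely, by Lemma E.1 with $\epsilon=\rho/4$ and $\epsilon=1/8$ respectively. The second case uses $d/\ell\ge K_0\ell/26$. Let $\mathcal B$ be their intersection, and define

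$$F_j=\hat\Theta_1\cdots\hat\Theta_{j-1}\,1_{\mathcal B_1\cap\dots\cap\mathcal B_{j-1}},\qquad H_j=\sum_{k=\max(j,2)}^{\ell+2}\Theta^{k-j},$$

$$D_j=\operatorname{sym}\big(F_j(\hat\Theta_j-\Theta)H_j\big),\qquad D_0=-\sum_{k>\ell+2}\Theta^k,$$

with $F_1=I$. The decomposition follows by telescoping each difference $\hat\Theta_1\cdots\hat\Theta_k-\Theta^k$. Also, $\|D_0\|_F\le\sqrt r\,\rho^2\,8^{-\ell}\lesssim1/d$.

Let $m_j$ be the size of batch $j$. The summands of $D_j$ are $m_j^{-1}\operatorname{sym}(F_j(\Sigma-Z)H_j)$. By (3), their Frobenius norms are $\lesssim(r/m_j)\|F_j\|\|H_j\|$, and

$$\operatorname{var}\langle X,D_j\rangle\le\frac{2r}{m_j}\|H_jXF_j\|_F^2,\qquad\mathbf E\|D_j\|_F^2\le\frac{2r}{m_j}\min\big\{\|F_j\|^2\|H_j\|_F^2,\ \|F_j\|_F^2\|H_j\|^2\big\}.$$

For $j=1$, use $\|H_1X\|_F\le2\|\Theta X\|_F$. For $j=2$, use $\|H_2\|\le2$ and $\|XF_2\|_F=b_2(X)$. For $j\ge3$, we have $\|H_j\|\le2$ and $r/m_j\le2\ell/d$, while

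$$\|F_j\|\le4^{3-j}\rho^2,\qquad\|XF_j\|_F\le4^{3-j}\rho\,b_j(X).$$

The claims now follow from $\ell\rho^2\le1$. ∎

### B.2 The first pass

**Lemma B.3.** *If (2) holds and $\gamma=\ell$, then $\|\tilde\Sigma-\Sigma\|\lesssim1/\sqrt d$ on an intersection of at most $2\ell+9$ likely events.*

*Proof.* Condition on a value of $P$ for which the events in Lemma B.1(c) hold. For $m\le t\le2m$, we have $\mathcal A\preceq48(\mathcal A_t+\ell\mathcal I)$. Therefore

$$(\mathcal I-\Gamma_t)\,\mathcal A\,(\mathcal I-\Gamma_t)\preceq48\,\mathcal A_t^2(\mathcal A_t+\ell\mathcal I)^{-1}\preceq48\,\mathcal A_{2m}.$$

By convexity, $\operatorname{cov}(\Xi W)\preceq48\mathcal A_{2m}/d^2$, and so $\|\mathbf E(\Xi W)^2\|\lesssim1/d$. Since $\Gamma W=W-\Xi W$ and $\mathbf EW^2\preceq2I/d$, it follows that $\|\mathbf E(\Gamma W)^2\|\lesssim1/d$. Also, $\|\operatorname{cov}(\Gamma W)\|\le\|\mathcal V\|/d^2\lesssim\ell/d^2$. Lemma E.3(b) shows that $\|\Gamma W\|\lesssim1/\sqrt d+\ell/d$ is likely.

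Next, fix $j\ge1$ and condition also on batches $1,\dots,j-1$. By Lemma B.2, the covariance of $\Xi D_j$ is at most a constant times $16^{-j}(\ell/d^2)\,\Xi^2$. Using $\Xi^2\preceq\mathcal I$ and $\Xi^2\preceq\mathcal A_{2m}/\ell$, we obtain

$$\|\operatorname{cov}(\Xi D_j)\|\lesssim16^{-j}\ell/d^2,\qquad\|\mathbf E(\Xi D_j)^2\|\lesssim16^{-j}/d .$$

So, by Lemma E.3(b), the event $\|\Xi D_j\|\lesssim4^{-j}(1/\sqrt d+\ell/d)$ is likely. Finally, $\|\Xi D_0\|\le\|D_0\|_F\lesssim1/d$. Summing these bounds in (4) and using $\ell\lesssim\sqrt d$ completes the proof. ∎

### B.3 The second pass

**Lemma B.4.** *Suppose that $\gamma=1$ and $\psi(B,L)\le\kappa/(4\sqrt d)$. Let $X\in\mathbb S$ and $s\ge1$.*

*(a) Outside an event of probability $4e^{-s}$, we have $|\langle X,\tilde\Sigma-\Sigma\rangle|\,1_{\mathcal B}\lesssim s\|X\|_F/d$.*

*(b) We have $\mathbf E[\langle X,\tilde\Sigma-\Sigma\rangle^21_{\mathcal B}]\lesssim\min\{\|X\|_F^2/d^2,\ \mathbf E\langle X,Z\rangle^2/m\}$.*

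*(c) On an intersection of at most $2\ell+10$ likely events, including those that define $\mathcal B$, we have $\|\tilde\Sigma-\Sigma\|\lesssim(\sqrt r+\ell)/d$.*

*Proof.* We now have $\|\Theta\|\lesssim1/\sqrt d$. Put $X'=\Xi X$, which depends only on $P$ and satisfies $\langle X,\Xi D\rangle=\langle X',D\rangle$. By (3),

$$b_j(X')\le\|\Theta\|\|X'\|_F+\|(\hat\Sigma_1-\Sigma)X'\|_F,\qquad\mathbf E\big(\|(\hat\Sigma_1-\Sigma)X'\|_F^2\,\big|\,P\big)\le2\|X'\|_F^2/d. \tag{6}$$

(a) Assume $\|X\|_F=1$. By Lemma B.1, we have $\operatorname{var}(\langle X,\Gamma W\rangle\mid P)\lesssim s/d^2$ outside an event of probability $e^{-s}$. Lemma E.3(a) then gives $|\langle X,\Gamma W\rangle|\lesssim s/d$ outside a second such event.

Outside a third such event, (6) and Lemma E.3(a) give $b_j(X')\lesssim\sqrt{s/d}+s/d$ for all $j$. Since $b_j(X')\le1$, this implies $b_j(X')\lesssim\sqrt{s/d}$. For $j\ge1$, apply Lemma E.3(a) conditionally to $\langle X',D_j\rangle$ at level $s+j$. Outside a further event of probability $e^{-s-j}$, this gives

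$$|\langle X',D_j\rangle|\lesssim4^{-j}\Big(b_j(X')\sqrt{\frac{s+j}d}+\frac{s+j}d\Big)\lesssim4^{-j}\,\frac{s+j}d .$$

Summing over $j$ and including $D_0$ proves (a).

(b) Let $q=\mathbf E\langle X,\bar\Xi X\rangle$. Lemma B.1 gives $\mathbf E\langle X,\Gamma W\rangle^2\le3q/d^2$ and $\mathbf E\|X'\|_F^2\le q$. By Lemma B.2 and (6), we have $\mathbf E\langle X',D_j\rangle^2\lesssim16^{-j}q/d^2$ for all $j\ge0$. So, by Minkowski's inequality, the left side of (b) is $\lesssim q/d^2$. Lastly, Lemma B.1(a) gives $q\le\|X\|_F^2$ and $q\le2m\,\mathbf E\langle X,Z\rangle^2/r^2$.

(c) On the events of Lemma B.1(c), we have $\|\mathbf E((\Gamma W)^2\mid P)\|\lesssim(r+\ell)/d^2$ and $\|\operatorname{cov}(\Gamma W\mid P)\|\lesssim\ell/d^2$. So, by Lemma E.3(b), the event $\|\Gamma W\|\lesssim(\sqrt r+\ell)/d$ is likely.

For the other term in (4), use $\|\Xi D\|\le\|D\|_F$. By (3), the matrix $\hat\Sigma_1-\Sigma$ has mean squared Frobenius norm at most $2r/d$, and covariance at most $2\mathcal I/d$. Lemma E.3(a) at level $10\ell$ shows that $\max_jb_j(I)\lesssim\sqrt{(r+\ell)/d}$ is likely. Applying the same lemma conditionally to each $D_j$ gives the likely bounds

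$$\|D_j\|_F\lesssim4^{-j}\Big(\frac{b_j(I)}{\sqrt d}+\rho\sqrt{\frac\ell d}+\frac\ell d\Big).$$

Their sum is $\lesssim(\sqrt r+\ell)/d$, as needed. ∎

## C Proof of Theorem 3

We use families of graphs in which an edge has the same effective resistance in every member that contains it. The matrices $Q_i$ then reveal only which edges were drawn. Every graph contains the star with hub $n$. Let $\Lambda$ be its Laplacian with the last row and column deleted. Then $R(\{i,n\})=(\Lambda^{-1})_{ii}$, and $R(\{i,j\})=(\Lambda^{-1})_{ii}+(\Lambda^{-1})_{jj}-2(\Lambda^{-1})_{ij}$ for $i,j\le r$.

We also use the standard second-moment bound. If $p_j=(1+f_j)p$ are probability distributions for $j=1,\dots,k$, then

$$4\,d_{\rm TV}\Big(\frac1k\sum_jp_j^{\otimes N},\ p^{\otimes N}\Big)^2\le\frac1{k^2}\sum_{i,j}\Big[\big(1+\mathbf E_p(f_if_j)\big)^N-1\Big]. \tag{7}$$

**Proof of (a).** Let $\mu=\frac r{2N}\log(1+k/4)$, so that $\mu\le1/2$ and $\mu\asymp n\log(2k)/N$. Define $G_0$ as follows. Join the two vertices of each pair by an edge of weight $\mu/(1-\mu^2)$, and join each of them to the hub with weight $1/(1+\mu)$. Join all other vertices to the hub with weight $1$. Let $G_j$ be obtained by deleting the edge in the $j$th pair, and changing its two star weights to $1$.

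The block of $\Lambda^{-1}$ for a joined pair has diagonal entries $1$ and off-diagonal entries $\mu$. Hence, in all of these graphs, star edges have resistance $1$ and the other edges have resistance $2-2\mu$.

Let $p$ and $p_j$ be the ER probabilities of $G_0$ and $G_j$. Then $f_j$ equals $\mu$ on two star edges, equals $-1$ on the deleted edge, and vanishes elsewhere. This gives $\mathbf E_pf_j^2=2\mu/r$, and $\mathbf E_p(f_if_j)=0$ for $i\ne j$. The right side of (7) is at most $(e^{2\mu N/r}-1)/k=1/4$. So, every test of $G_0$ against $\{G_1,\dots,G_k\}$ errs with probability at least $3/8$ on one of these graphs.

The $j$th query has value $2/(1+\mu)$ in $G_0$ and value $2$ in $G_j$. Thus, estimates with relative error below $\mu/4$ decide the test correctly, which proves (a). ∎

**Proof of (b).** Let $\mu=r/(140N)$ and $h=\lfloor\min\{N/r,\,r/2\}\rfloor\ge1$. Let $H_0$ be the set of pairs $\{i,j\}\subset\{1,\dots,r\}$ with $1\le|i-j|\le h$. It has maximum degree at most $2h$, and $|H_0|\ge hr/2$. For each $H\subset H_0$, let $G_H$ be the graph given by Lemma C.1 below, with cut values $C_H$.

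Draw $H$ uniformly from the subsets of $H_0$. By Lemma C.1, changing one pair changes the law of the $N$ samples by at most $1/10$ in total variation. Hence, any estimator $\check H$ misclassifies each pair with probability at least $0.45$. It follows that

$$\mathbf P\big(|\check H\triangle H|\ge|H_0|/10\big)\ge0.35/0.9>1/3. \tag{8}$$

Suppose that $|H\triangle H'|\ge|H_0|/10$, and put $Y=X_H-X_{H'}$. Then $|Y_{ij}|\ge\mu/2$ on $H\triangle H'$. Each row has at most $2h$ such positions, so the Euclidean norms of the rows of $Y$ sum to $\gtrsim\mu r\sqrt h$. By Khintchine's inequality, there are sign vectors $u,v$ with $u^\top Yv\gtrsim\mu r\sqrt h$.

Partition the indices into four classes according to $(u_i,v_i)$. Then $u^\top Yv$ is a signed sum of 16 terms $1_S^\top Y1_T$, where $S$ and $T$ are equal or disjoint. In the disjoint case,

$$2\cdot1_S^\top Y1_T=1_{S\cup T}^\top Y1_{S\cup T}-1_S^\top Y1_S-1_T^\top Y1_T .$$

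Therefore some cut $x$ satisfies $|C_H(x)-C_{H'}(x)|\gtrsim\mu r\sqrt h$.

Now let $\check H\subset H_0$ minimize $\max_x|\check C(x)-C_{\check H}(x)|$. On the event in (8), the triangle inequality gives $\max_x|\check C(x)-C_H(x)|\gtrsim\mu r\sqrt h$. All cut values are at most $5r/4$, and $\mu\sqrt h\asymp\min\{\sqrt{n/N},\,n^{3/2}/N\}$. This proves (b) for some fixed $H$. ∎

**Lemma C.1.** *For each $H\subset H_0$, there is a weighted graph $G_H$ whose edges are those of $H$ and the star, with the following properties.*

*(i) We have $\Lambda=I-X_H$ with $\|X_H\|\le1/4$, and the edges of $H$ have weight at least $\mu/2$.*

*(ii) Star edges have resistance $1$, and edges of $H$ have resistance $2-2\mu$.*

*(iii) If $H$ and $H'$ differ in one pair, then their ER probabilities are within $14\mu/r$ in total variation.*

*Proof.* Let $A_H$ be the adjacency matrix of $H$. Let $\Pi_H$ set to zero all entries outside $H$ and the diagonal. Consider the compact convex set of symmetric matrices $X=\Pi_HX$ whose entries are within $\mu/2$ of those of $\mu A_H$. Such a matrix has absolute row sums at most $3\mu h+\mu/2\le1/4$. So, every entry of $g(X)=\sum_{k\ge2}X^k$ is bounded in absolute value by $\frac32\mu\sum_{k\ge2}4^{1-k}=\mu/2$.

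By Brouwer's theorem, the map $X\mapsto\mu A_H-\Pi_Hg(X)$ has a fixed point $X_H$ in this set. Give each $\{i,j\}\in H$ the weight $(X_H)_{ij}\ge\mu/2$, and give $\{i,n\}$ the weight $1-\sum_j(X_H)_{ij}\ge3/4$. Then (i) holds. The fixed point equation says that $\Pi_H(\Lambda^{-1})=I+\mu A_H$, which is (ii).

For (iii), let $|\cdot|_1$ be the sum of absolute entries, and put $Y=X_H-X_{H'}$. The row sum bound gives

$$|g(X_H)-g(X_{H'})|_1\le\sum_{k\ge2}k\,4^{1-k}|Y|_1=\tfrac79|Y|_1 .$$

Subtracting the two fixed point equations yields $|Y|_1\le2\mu+\mu+\frac79|Y|_1$, and so $|Y|_1\le14\mu$. By (ii), the total variation distance is $\frac1{2r}\sum_eR(e)|w(e)-w'(e)|\le|Y|_1/r$. ∎

## D Proofs of Theorem 4 and Corollary 1

Let $p$ be the sampling distribution of $G$. Let $\pi_{ij}$ be the probability that a sampled edge contains both $i$ and $j$, and put $\pi_i=\pi_{ii}$. Since $\sum_i\pi_i=2$, the set $J=\{i:\pi_i\le4/n\}$ has at least $n/2$ elements. For $i\in J$, define

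$$f_i(e)=-a\big(1\{i\in e\}-\pi_i\big),\qquad p_i=(1+f_i)\,p,\qquad w_i=(1+f_i)\,w .$$

Because $w_i/p_i=w/p$, each edge produces the same matrix $Q$ under $(w_i,p_i)$ as under $(w,p)$. The degree of $i$ under $w_i$ is at most $(1-3a/4)L_{ii}$.

For $i,j\in J$, we have $\mathbf E_p(f_if_j)\le a^2\pi_{ij}$ and $\pi_{ij}\le4/n$. Convexity gives

$$e^{Na^2\pi_{ij}}-1\le\frac{n\pi_{ij}}4\,e^{4Na^2/n}=\frac{n^{3/2}\pi_{ij}}4 .$$

Since $\sum_j\pi_{ij}=2\pi_i\le8/n$, the right side of (7) is at most $4/\sqrt n$. Thus, the uniform mixture of the laws $p_i^{\otimes N}$ is within $n^{-1/4}$ of $p^{\otimes N}$ in total variation.

**Proof of Theorem 4(a).** By (1), the ratio $\hat L_{ii}/L_{ii}$ is an average of $N$ variables in $[0,r]$. Under $p_i$, its mean is at most $1-3a/4$, and so its variance is at most $r/N$. By Chebyshev's inequality, it exceeds $1-a/2$ with probability at most $128/\log n$. Hence, the event $\{\min_i\hat L_{ii}/L_{ii}\le1-a/2\}$ has probability at least $1-128/\log n$ under the mixture. The total variation bound transfers this to $p^{\otimes N}$. ∎

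**Proof of Theorem 4(b).** If $p\propto w$, then $p_i$ is the EW distribution of $w_i$. Estimates of the degrees with relative error below $a/4$ correctly distinguish $w$ from $\{w_i:i\in J\}$. By the total variation bound, every test errs with probability at least $(1-n^{-1/4})/2$ on one of these graphs. ∎

If instead $p$ is the ER distribution of $w$, then $p_i$ is within a factor $1\pm a$ of the ER distribution of $w_i$, by Rayleigh monotonicity. So, the same lower bound holds when the probabilities are only known to be within that factor of the ER probabilities.

**Proof of Corollary 1.** Put $\epsilon=\psi(\tilde L_1,L)$. If $\epsilon\le1/2$, then comparing the ratios for each $x$ gives

$$\big|\psi_{\mathcal C}(\hat L,\tilde L_1)-\psi_{\mathcal C}(\hat L,L)\big|\le2\epsilon\big(1+\psi_{\mathcal C}(\hat L,L)\big).$$

With probability tending to one, Theorem 2 gives $\epsilon\lesssim\sqrt{n/N}\lesssim1/\log n$, and Theorem 4(a) gives $\psi_{\mathcal C}(\hat L,L)\gtrsim\sqrt{n\log(n)/N}$. Dividing by $\psi_{\mathcal C}(\hat L,L)$ completes the proof. ∎

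## E Background results

**Lemma E.1** (Matrix Chernoff bound; Tropp, 2012). *If $\bar Q$ is the mean of $k$ ER samples and $0<\epsilon\le1$, then $\mathbf P(\psi(\bar Q,L)>\epsilon)\le2r\exp(-k\epsilon^2/(3r))$.*

**Lemma E.2.** *Let $(X_t)$ be a finite adapted sequence of $k\times k$ matrices with $0\preceq X_t\preceq\beta I$. Let $\bar X_t$ be the conditional expectation of $X_t$ given the past. Then, for $s>0$,*

$$\mathbf P\Big(\lambda_{\max}\Big(\sum_t(\bar X_t-2X_t)\Big)\ge2\beta s\Big)\le ke^{-s}.$$

*Proof.* Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\log\mathbf E(e^{-X_t/\beta}\mid\text{past})\preceq-\bar X_t/(2\beta)$. Lieb's theorem gives $\mathbf E\operatorname{tr}e^{H+Y}\le\operatorname{tr}\exp(H+\log\mathbf Ee^Y)$ for a fixed symmetric $H$ and a random symmetric $Y$ (Tropp, 2012). Iterating yields $\mathbf E\operatorname{tr}\exp\big(\sum_t(\bar X_t-2X_t)/(2\beta)\big)\le k$, and Markov's inequality applies. ∎

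**Lemma E.3.** *Let $S$ be a sum of independent centered elements of a Euclidean space, each of Euclidean norm at most $\beta$. Suppose that $\|\operatorname{cov}S\|\le v^2$.*

*(a) For $s\ge1$, with probability at least $1-e^{-s}$, the Euclidean norm of $S$ satisfies $|S|\lesssim(\mathbf E|S|^2)^{1/2}+v\sqrt s+\beta s$.*

*(b) If the space is $\mathbb S$ and $\sigma^2=\|\mathbf ES^2\|$, then the event $\|S\|\lesssim\sigma+v\sqrt\ell+\beta\ell$ is likely.*

*Proof.* Part (a) follows from the inequality of Bousquet (2002), which gives $|S|\le\mathbf E|S|+\sqrt{2s(v^2+2\beta\,\mathbf E|S|)}+\beta s/3$ with probability at least $1-e^{-s}$.

For (b), let $T=\sum_ig_iA_i$ be a centered Gaussian matrix with the same covariance as $S$, where the $g_i$ are independent standard Gaussians. Put $\varphi=\mathbf E\lambda_{\max}(T)$ and $\sigma_*^2=\sup_{\|u\|=1}\operatorname{var}(u^\top Tu)\le v^2$. Theorem 1.1 of Tropp (2026) states that

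$$\mathbf P\Big(\lambda_{\max}(S)\ge\varphi+\sqrt{2s(\beta\varphi/3+\sigma_*^2)}+\beta s/3\Big)\le re^{-s}.$$

Applying this to $\pm S$ with $s=12\ell$, it remains to show $\mathbf E\|T\|\lesssim\sigma+v\sqrt\ell$. Bounds of this form were obtained with Fock space methods by Bandeira et al. (2026). For completeness, we give a short argument of that type.

On $\mathbb R^r$-valued polynomials in $g$, multiplication by $T$ equals $\mathsf a+\mathsf a^*$, where $\mathsf a=\sum_iA_i\partial_i$ and $\mathsf a^*=\sum_iA_i(g_i-\partial_i)$ are adjoint in $L^2$. Gaussian integration by parts gives

$$\|\mathsf a^*f\|_{L^2}^2=\sum_i\|A_if\|_{L^2}^2+\mathbf E\sum_{i,j}\langle A_i\partial_jf,\,A_j\partial_if\rangle .$$

Put $\tau_{kab}=\sum_i(A_i)_{ka}\,\partial_if_b$. The double sum equals

$$\sum_{k,a,b}\tau_{kab}\tau_{kba}\le\sum_{k,a,b}\tau_{kab}^2=\sum_b\Big\|\sum_i(\partial_if_b)A_i\Big\|_F^2\le v^2\sum_i\|\partial_if\|^2 .$$

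If $f$ has degree at most $\ell$, its Hermite expansion gives $\mathbf E\sum_i\|\partial_if\|^2\le\ell\|f\|_{L^2}^2$. So $\mathsf a^*$, and by duality $\mathsf a$, has norm at most $(\sigma^2+\ell v^2)^{1/2}$ on such polynomials. Applying $T$ successively $\ell$ times to each constant basis vector yields $\mathbf E\operatorname{tr}T^{2\ell}\le r\,4^\ell(\sigma^2+\ell v^2)^\ell$. Since $r\le e^\ell$, we conclude that $\mathbf E\|T\|\le2\sqrt e\,(\sigma+v\sqrt\ell)$. ∎
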